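# Baire-Generic Existence of Exact Equilibrium in Interacting Principal–Agent Games with Hidden Actions and Atomless Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several principals design mechanisms for interacting teams, what is incentive compatible in one team depends on the mechanisms of the others. Myerson (1982) showed that an equilibrium among the principals may then fail to exist. The general existence theorems for his game weaken either the principals' optimality or the agents' incentive constraints.

We show that with atomless types and generic payoffs, neither has to be weakened. All spaces are compact metric, payoffs are continuous, and the prior has a continuous positive density relative to the product of its marginals. Each team either has one member, whose type is atomless, or has at least two members with atomless types and a principal with at least two decisions. Then, for a dense $G_\delta$ set of agents' payoffs in the uniform norm, every incentive-compatible correspondence is continuous, and an exact principals' equilibrium exists for all continuous payoffs of the principals. Hidden actions, correlated types and interdependent values are allowed. A single atom can produce an open set of games without equilibrium, and even with atomless types existence need not be prevalent.

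## 1 Introduction

A firm that writes incentive contracts for its workers usually competes with other firms doing the same. Whether a worker will report honestly or exert effort depends on how the rival firms behave. Each principal's set of incentive-compatible mechanisms therefore moves with the choices of the other principals.

Myerson (1982) defined a *principals' equilibrium* as a profile in which each mechanism is optimal among those that are incentive compatible given the others. He also showed that there may be none, because an arbitrarily small change in a rival's mechanism can remove a large part of a principal's feasible set. His quasi-equilibrium restores existence in finite games by excusing principals from some profitable deviations.

Roberson (2026) takes the opposite route. In a general model with adverse selection and moral hazard, he proves existence when agents tolerate an expected regret of $\varepsilon>0$. He obtains exact equilibrium for a class of quasi-linear contests with one member per team, one-dimensional independent types and no hidden actions.

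This leaves open whether nonexistence is typical of the general model or exceptional. We show that, in the sense of Baire category, it is exceptional once private information is atomless. Fix compact metric spaces and a prior with a continuous positive density. Suppose that the agent in each one-member team has an atomless type, and that each larger team has two such agents and at least two decisions. Theorem 1 gives a residual set of agents' payoffs for which each principal's feasible set varies continuously at *every* profile of rival mechanisms. An exact equilibrium then exists for all continuous objectives of the principals. We need no transfers, concavity, single crossing or restriction on hidden actions. For the same payoffs, every limit of Roberson's relaxed equilibria as $\varepsilon\to0$ is exact.

The main difficulty lies in teams with several members. Some actions cannot be made strictly optimal by any mechanism, so there is no Slater point. Moreover, a small change in one member's behavior can destroy the incentives of the others. We perturb payoffs by a small shock that two members' types determine jointly, but about which no single member has appreciable information. A principal who collects both reports then knows something that her agents do not. She can use this knowledge, at arbitrarily small cost, to make her recommendations strictly obedient.

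Two further results show the limits of the theorem. One atom can make nonexistence robust (Theorem 2). In addition, "residual" cannot in general be replaced by the measure-theoretic notion "prevalent" (Theorem 3).

Section 2 reviews related work, and Section 3 illustrates the idea in an example. Sections 4 and 5 set out the model and assumptions. Section 6 states the existence theorem, Section 7 states the negative results, and Section 8 concludes. The proofs are in Appendices A and B.

## 2 Related Literature

The paper draws on three literatures. The first concerns existence with interacting principals. Our model and topology are essentially those of Roberson (2026), who builds on Milgrom and Weber (1985), Balder (1988) and Kadan, Reny and Swinkels (2017). Attar, Campioni and Piaser (2023) and Forges, Koessler and Salamanca (2024) study perfect Bayesian equilibrium, in which a deviating principal need not obtain her preferred continuation. Khan, Pedersen and Stinchcombe (2026) discuss Myerson's example in a theory that gives up countable additivity. We keep Myerson's original concept.

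The second concerns genericity. An upper hemicontinuous correspondence into a compact metric space is continuous at a residual set of parameters (Fort, 1951). Semialgebraic methods give sharper statements for finite games (Blume and Zame, 1994). These results do not settle our question. A team's payoffs depend on its rivals' mechanisms, and the rivals' optimization may select exactly the exceptional parameter. Theorem 2 shows that this can happen robustly. The choice between topological and measure-theoretic genericity also matters in the study of surplus extraction; compare Gizatulina and Hellwig (2017) with Heifetz and Neeman (2006).

The third concerns the repair of incentive constraints. Cai et al. (2021) and Conitzer et al. (2021) turn approximately truthful mechanisms into truthful ones, using money and independent private values, without hidden actions. Our proof borrows several older ideas:

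- Smoothing behavior by payoff shocks goes back to Harsanyi (1973).
- Our shock is a jointly controlled lottery (Aumann and Maschler, 1995), generated by a random table as in Chor and Goldreich (1988).
- Checking one report against another recalls Crémer and McLean (1988).
- Mixing in a strictly truthful mechanism is standard in virtual implementation (Abreu and Matsushima, 1992).
- Pooling states to secure obedience is the basic device of information design (Kamenica and Gentzkow, 2011; Bergemann and Morris, 2016).

Our contribution is a single small perturbation that makes the jumps in a principal's value small against all rival mechanisms at once.

## 3 An Example

Team 1 has one agent, who works or shirks. Principal 2 adopts a project with probability $q$. The agent's gain from working is $q-\frac12$. Principal 1 maximizes the probability $y$ that he works, and principal 2 receives $q(\frac12-y)$.

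Principal 1 chooses $y=1$ if $q\ge\frac12$ and must accept $y=0$ otherwise. Principal 2 answers $y=1$ with $q=0$, and $y=0$ with $q=1$. Hence there is no equilibrium. At $q=\frac12$ the value $y=\frac12$ is incentive compatible, but it is not optimal.

Now add $\delta\ell$ to the gain from working, where $0<\delta<\frac12$ and $\ell$ is uniform on $[0,1]$. Suppose that principal 1 learns $\ell$ and her agent does not. If she recommends work in the best fraction $y>0$ of states, he obeys when $q-\frac12+\delta(1-\frac y2)\ge0$. Her best response is

$$
y=\min\Big\{1,\ \max\Big\{0,\ 2+\frac{2q-1}{\delta}\Big\}\Big\}.
$$

This is continuous in $q$, and $(y,q)=(\frac12,\frac12-\frac34\delta)$ is an exact equilibrium. Whenever obedience is about to fail, the principal can restore it by giving up a few of the worst states.

Principals in the model below have no information of their own. The proof therefore has to hide $\ell$ in the agents' types and induce the agents to reveal it. It must also handle many obedience constraints at once.

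## 4 Model

### 4.1 Primitive Spaces

There are $N\ge2$ teams. Team $j$ has a principal and $n_j\ge1$ agents. Agent $(i,j)$ has a type in $T_{i,j}$ and takes an action in $A_{i,j}$. The type profile has law $H$, with marginals $H_{i,j}$.

Principal $j$ takes a decision $x=(p,b)\in X_j=P_j\times B_j$. Her agents see $p$ before acting, but not $b$. Roberson's information structure is the case in which $B_j$ is a singleton, and Myerson's is the case in which $P_j$ is a singleton. Write

$$
T_j=\prod_iT_{i,j},\qquad D_j=X_j\times\prod_iA_{i,j},\qquad Y=\prod_j(T_j\times D_j).
$$

Agents have payoffs $u_{i,j}:Y\to\mathbb R$, and principals have payoffs $\pi_j:Y\to\mathbb R$.

### 4.2 Timing and Equilibrium

Each principal first chooses a *mechanism* $m_j$, a stochastic kernel from $T_j$ to $D_j$ that only her own team observes. Agents then learn their types and report privately. The mechanism draws a decision and one private recommendation for each agent. Finally, each agent sees $p$ and his recommendation, and chooses an action.

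A mechanism is *incentive compatible* against $\mathbf m_{-j}$ if no member of team $j$ gains by misreporting, disobeying, or both, when everyone else is honest and obedient. Section 5 gives the formula. Let $IC_j(\mathbf m_{-j})$ be the set of such mechanisms, and let $V_j(\mathbf m)$ be the expectation of $\pi_j$ under honest and obedient play.

**Definition.** A profile $\mathbf m$ is a *Bayesian–Nash principals' equilibrium* (BNPE) if, for every $j$, $m_j$ maximizes $V_j(\cdot,\mathbf m_{-j})$ over $IC_j(\mathbf m_{-j})$.

## 5 Mechanism Topology and Strategy Spaces

### Assumptions

**Assumption 1 (Compactness and continuity).** All type, action and decision spaces are nonempty compact metric spaces, and all payoffs are continuous.

**Assumption 2 (Positive density).** Each $H_{i,j}$ has full support, and $H$ has a continuous, strictly positive density $h$ with respect to $\bigotimes_{i,j}H_{i,j}$.

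**Assumption 3 (Atomless types).** If $n_j=1$, then $H_{1,j}$ is atomless. If $n_j\ge2$, then $H_{i,j}$ is atomless for at least two agents $i$, and $X_j$ has at least two points.

Let $\mathcal U=C(Y)^{n_1+\dots+n_N}$ be the Banach space of agents' payoffs, with the uniform norm.

### Strategy Spaces

Put $\lambda_j=\bigotimes_iH_{i,j}$. We identify $m_j$ with the law $\lambda_j(dt)\,m_j(dd\mid t)$. The strategy space $M_j$ is then the set of laws on $T_j\times D_j$ with type marginal $\lambda_j$. It is convex, and it is compact and metrizable under narrow convergence.

### Incentive Constraints

Fix a team and drop the index $j$. Let $W=C(T\times D)^n$. For $w\in W$ and $m\in M$, define

$$
G_i(t_i,t_i')=\sup_\rho\iint w_i\big(t_i,t_{-i},x,\rho(p,a_i),a_{-i}\big)\,m(dx,da\mid t_i',t_{-i})\,\lambda_{-i}(dt_{-i}),
$$

where $\rho$ ranges over measurable *action rules* $P\times A_i\to A_i$. Let $U_i(t_i)$ be the same integral with $t_i'=t_i$ and $\rho(p,a_i)=a_i$.

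We write $m\in IC(w)$ if, for each $i$, the inequality $G_i(t_i,t_i')\le U_i(t_i)$ holds for all $t_i,t_i'$ in some set of full $\lambda_i$-measure. This is the convention of Roberson (2026), who shows that the excluded reports can be redirected so that they too are unprofitable. Agent $i$'s *regret* is

$$
R_i(w,m)=\int\Big[\operatorname*{ess\,sup}_{t_i'}G_i(t_i,t_i')-U_i(t_i)\Big]\lambda_i(dt_i).
$$

The other teams matter only through $w$. Let $Z_j=\prod_{k\ne j}(T_k\times D_k)$ and $F_j=(h\,u_{i,j})_i$. For a law $\nu$ on $Z_j$, write $F_j(\nu)=\int F_j(z,\cdot)\,\nu(dz)$. Then

$$
IC_j(\mathbf m_{-j})=IC\Big(F_j\big(\textstyle\bigotimes_{k\ne j}m_k\big)\Big),\qquad V_j(\mathbf m)=\displaystyle\int h\,\pi_j\,d\big(\textstyle\bigotimes_km_k\big). \tag{1}
$$

By uniform continuity, $\nu\mapsto F_j(\nu)$ is continuous from the narrow topology to the uniform norm.

An *$\varepsilon$-relaxed BNPE* is defined like a BNPE, except that each principal's feasible set consists of the mechanisms under which every member's regret is at most $\varepsilon$.

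## 6 Equilibrium Existence

**Theorem 1 (Generic exact equilibrium).** *Fix spaces and a prior satisfying Assumptions 1–3. There is a dense $G_\delta$ set $\mathcal U^*\subseteq\mathcal U$ such that, for every $u\in\mathcal U^*$:*

*(a) each correspondence $\mathbf m_{-j}\mapsto IC_j(\mathbf m_{-j})$ is continuous, with nonempty compact convex values;*

*(b) a BNPE exists for all continuous payoffs $\pi_1,\dots,\pi_N$ of the principals.*

Appendix A gives the proof. Its core is Proposition 1, which perturbs the agents' payoffs slightly so that all jumps in a principal's value become small. For a team with several members, it proceeds in four steps.

1. Incentive-compatible mechanisms of the perturbed game are mapped into an auxiliary problem in which the principal observes the shock.
2. A small bet on the shock makes honest reporting strictly optimal.
3. A small share of each recommendation is moved to more favorable states, which makes obedience strict. The states left over are announced to the team, and the agents play some equilibrium there.
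4. The resulting finite mechanism works for all nearby payoffs.

The theorem also justifies the use of relaxed equilibria as approximations.

**Corollary 1 (Limits of relaxed equilibria).** *Under Assumptions 1–3, let $u\in\mathcal U^*$. If $\varepsilon_k\to0$ and $\mathbf m^k$ is an $\varepsilon_k$-relaxed BNPE, then every limit point of $(\mathbf m^k)$ is a BNPE.*

Roberson (2026, Section 3) shows that this conclusion fails in Myerson's example.

### Comparison with Roberson's Theorems

**Assumptions.** Relative to his approximate theorem, we add Assumption 3 and require the density to be positive across teams as well as within them. We do not need his baseline-dominant team decision. Like his general model, ours has no interim participation constraints.

**Conclusions.** His approximate theorem covers every payoff profile satisfying his assumptions. Ours is exact, but covers a residual set. It does not identify a given game as having an equilibrium, so it does not imply his contest theorem.

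**Quasi-linear teams.** The perturbation need not disturb quasi-linearity. Suppose that types are independent and that every team has at least two members. Fix continuous rewards that depend only on the principals' decisions, and let each team's output be a nonconstant continuous function of its decision. Payoffs equal to the reward plus a continuous function of types, outputs and actions form a closed affine subspace of $\mathcal U$. The perturbation (A.1) below stays in this subspace if the function $e$ used there depends only on output. Theorem 1 therefore also holds relative to this subspace.

## 7 Limits of Generic Existence

The first result shows that Assumption 3 cannot be dropped.

**Theorem 2 (An atom makes nonexistence robust).** *Suppose that Assumptions 1 and 2 hold. Suppose that team 1 has a single agent, who has at least two actions and whose type law has an atom, and that principal 2 has at least two decisions. Then there is a nonempty open set of payoffs $(u,\pi)$ for which no BNPE exists.*

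With one agent per principal, as in Myerson's example, the two theorems give a characterization. Suppose that Assumptions 1 and 2 hold, every agent has at least two actions, and every principal has at least two decisions. Then a BNPE exists for a residual set of payoffs $(u,\pi)$ if and only if every type law is atomless.

The second result concerns the notion of genericity. A subset of $\mathcal U$ is *prevalent* if its complement lies in a Borel set all of whose translates are null for some compactly supported probability measure (Hunt, Sauer and Yorke, 1992).

**Theorem 3 (Existence need not be prevalent).** *There are spaces, a prior and principals' payoffs satisfying Assumptions 1–3 with the following property. For every compact $\mathcal K\subseteq\mathcal U$ there is $u\in\mathcal U$ such that no game with agents' payoffs in $u+\mathcal K$ has a BNPE. In particular, the agents' payoffs that admit a BNPE do not form a prevalent set.*

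Thus no fixed compact family of additive perturbations can repair every game.

## 8 Conclusion

Under Assumptions 1–3, Myerson's principals' equilibrium exists for a residual set of agents' payoffs, with no relaxation on either side. Hidden actions are a robust obstacle when types have atoms. Atomless types remove that obstacle generically, and in larger teams they do so by letting the principal learn something that none of her agents knows.

For teams with several members, our perturbations introduce interdependent values and are small only in the uniform norm. We do not know whether existence is generic within private values or in smooth topologies. Larger teams with exactly one atomless type also remain to be classified.

## Appendix A. Generic Equilibrium Existence

Until Section A.5 we fix one team and drop the index $j$.

### A.1 The Team Problem

In a *finite mechanism*, each agent sends one of finitely many reports. The principal then draws, from a finite set, a decision together with one private signal for each agent. Every signal includes $p$. A *plan* consists of a report and an action for each signal, so plans form a compact metric space.

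**Lemma 1 (Regret and finite mechanisms).**

*(a) $R_i$ is nonnegative, convex in $m$, and lower semicontinuous in $(w,m)$. Moreover, $m\in IC(w)$ if and only if $R_i(w,m)=0$ for all $i$.*

*(b) With type law $\lambda$ and payoffs $w$, every finite mechanism has a Bayesian equilibrium, and the outcome law of any equilibrium lies in $IC(w)$.*

*(c) An equilibrium also exists in the restricted game obtained by splitting each $T_i$ into finitely many Borel sets and confining the types in each set to a nonempty closed set of plans.*

*Proof.* Part (a) is established in Appendix A of Roberson (2026); we recall the argument. The functions $G_i(\cdot,t_i')$ share a modulus of continuity. Testing on a countable dense set of true types gives one conull set of reports $t_i'$ for which $G_i(\cdot,t_i')$ is everywhere at most the essential supremum. Since $U_i(t_i)\le G_i(t_i,t_i)$, nonnegativity and the equivalence follow.

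Next, $R_i$ is the supremum of the ex ante gains from deviations whose report has a density with respect to $\lambda_i$. By the theorems of Lusin and Dugundji, it suffices to use randomized action rules that are continuous in $(t_i,t_i',p,a_i)$. Each such gain is affine in $m$ and $2$-Lipschitz in $w$. It is also continuous in $m$. Indeed, the report density can be approximated in $L^1$ by continuous functions, and the error is uniform in $m$ because the type marginal is fixed. Taking the supremum proves (a).

For existence in (b) and (c) we use Balder (1988). A Bayesian game with finitely many players, independent types, compact metric action sets, and bounded measurable payoffs that are continuous in actions has an equilibrium in behavioral strategies. For (c), let an agent choose one permitted plan for each set, with only the plan for his own set being used.

Finally, consider the outcome law of an equilibrium in (b). An agent can reproduce any report $t_i'$ and action rule $\rho$ in the finite mechanism, by drawing the plan of type $t_i'$ and applying $\rho$ to its actions. This is unprofitable for almost every type. ∎

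Hence $IC(w)$ is nonempty, compact and convex, and $IC$ has closed graph. Applying (b) to a mechanism with no communication shows that any constant decision can be implemented. For $\pi\in C(T\times D)$, let

$$
v(w,\pi)=\max_{m\in IC(w)}\int\pi\,dm .
$$

### A.2 A Uniform Bound on Jumps

**Proposition 1.** *Suppose that the team satisfies Assumption 3. Let $Z$ be compact metric, $F\in C(Z\times T\times D)^n$, $\|\pi\|\le1$ and $0<\delta<1$. There are a continuous $F'$ with $\|F'-F\|\le4\delta$ and an $\eta>0$ such that, for every law $\nu$ on $Z$,*

$$
v(w,\pi)-v(\hat w,\pi)\le6\delta\quad\text{whenever } w \text{ and } \hat w \text{ are within }\eta\text{ of }F'(\nu).
$$

Both cases of the proof use the following preparation. Choose $r>0$ such that $\pi$ and every $F_i$ change by at most $\delta$ when each type and each action of the team moves by less than $r$. Let $\bar T_i\subseteq T_i$ be a finite set whose open $r$-balls cover $T_i$.

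Partition $T_i$ into Borel cells $T_i(\tau_i)$, $\tau_i\in\bar T_i$, each contained in the open $r$-ball about $\tau_i$ and containing a neighborhood of $\tau_i$. We call $\tau_i$ the *coarse type*. By full support, its probability $\bar\lambda_i(\tau_i)$ is positive. Write $\bar T=\prod_i\bar T_i$ and $\bar\lambda=\bigotimes_i\bar\lambda_i$.

We also use the following fact.

**(PU)** Suppose that finitely many open sets $O_l$ cover a compact metric space, and that $K_l\subseteq O_l$ are disjoint compact sets. Then some continuous partition of unity has its $l$th member equal to $1$ on $K_l$ and to $0$ off $O_l$.

To see this, take a partition of unity subordinate to the cover by the sets $O_l\setminus\bigcup_{l'\ne l}K_{l'}$.

### A.3 Proof of Proposition 1 for One Member

Choose a continuous partition of unity $\psi_1,\dots,\psi_L$ on $D$, and points $d_l\in D$, such that

$$
\Big|\pi(t,d)-\sum_l\pi(\tau,d_l)\psi_l(d)\Big|\le2\delta\qquad\text{for all }t\in T(\tau)\text{ and }d\in D.
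$$

Since $\lambda$ is atomless, there is a Borel map $\zeta:T\to[0,\delta]^L$ that is uniformly distributed on each cell.

Fix $k$. By Lusin's theorem, the cells have compact subsets of total probability at least $1-1/k$ on which $\zeta$ is continuous. Call their elements *regular*. Let $\zeta^k:T\to[0,\delta]^L$ be continuous and equal to $\zeta$ at regular types. Let $\varphi(\tau\mid t)$ be given by (PU) for these compact sets and the $r$-balls. Define

$$
F'(z,t,d)=\sum_\tau\varphi(\tau\mid t)F(z,\tau,d)+\sum_l\zeta^k_l(t)\psi_l(d),\qquad\eta=1/k.
$$

Then $\|F'-F\|\le2\delta$.

Let $w$ and $\hat w$ be within $\eta$ of $F'(\nu)$. Let $m$ attain $v(w,\pi)$, and let $T_0$ be a conull set on which its incentive constraints hold. Define the *menu* $\mathcal L$ as the set of lotteries on $D$ from which no type $t\in T_0$, with payoff $w$, can obtain more than $U(t)$ by any action rule.

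The menu is closed, because it suffices to test continuous randomized rules. Applying an action rule to one of its elements gives another element. For $t\in T_0$, the lottery $m(\cdot\mid t)$ lies in $\mathcal L$ and is optimal there for $w(t,\cdot)$. Let $\hat m(\cdot\mid t)$ be a measurable choice of a lottery in $\mathcal L$ that is optimal for $\hat w(t,\cdot)$. Then $\hat m\in IC(\hat w)$.

For $\zeta\in\mathbb R^L$, define the convex function

$$
\Phi_\tau(\zeta)=\max_{\mu\in\mathcal L}\int\Big[F(\nu)(\tau,\cdot)+\sum_l\zeta_l\psi_l\Big]d\mu .
$$

At a regular $t\in T_0\cap T(\tau)$, both $m(\cdot\mid t)$ and $\hat m(\cdot\mid t)$ come within $2\eta$ of this maximum at $\zeta=\zeta(t)$. Let $y_l(t)$ and $\hat y_l(t)$ be the integrals of $\psi_l$ under these two lotteries, and let $\mathbf e_l$ be the $l$th unit vector. Using one lottery at $\zeta+\epsilon\mathbf e_l$ and the other at $\zeta-\epsilon\mathbf e_l$ gives

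$$
\epsilon\,|y_l-\hat y_l|\le\Phi_\tau(\zeta+\epsilon\mathbf e_l)+\Phi_\tau(\zeta-\epsilon\mathbf e_l)-2\Phi_\tau(\zeta)+4\eta .
$$

The second difference on the right is nonnegative. Its integral over $\zeta_l\in[0,\delta]$ telescopes to at most $\epsilon^2$, since first differences lie in $[0,\epsilon]$. Therefore

$$
v(w,\pi)-v(\hat w,\pi)\le4\delta+\sum_l\int|y_l-\hat y_l|\,d\lambda\le4\delta+L\Big(\frac\epsilon\delta+\frac4{k\epsilon}+\frac1k\Big).
$$

Take $\epsilon=k^{-1/2}$ and $k$ large. The required $k$ does not depend on $\nu$, $w$ or $\hat w$. ∎

### A.4 Proof of Proposition 1 for Several Members

Number the agents so that agents 1 and 2 have atomless types.

#### Step 0: the perturbation

*Actions.* Let $\bar A_i\subseteq A_i$ be a finite set whose open $r$-balls cover $A_i$, and let $\bar A=\prod_i\bar A_i$. Choose disjoint closed balls $K_i(\alpha_i)$ about the points $\alpha_i\in\bar A_i$, with positive radius less than $r$. Let $K_i$ be their union, and let $\psi_i(\alpha_i\mid a_i)$ be given by (PU). Let $c_i:A_i\to[0,1]$ be continuous, equal to $0$ on $\bar A_i$ and to $1$ off $K_i$.

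*Shocks.* Choose decisions $x^+\ne x^-$ and a continuous $e:X\to[-1,1]$ with $e(x^\pm)=\pm1$. A *state* is

$$
\omega=(\beta,\alpha^*,\ell)\in\Omega=\{-1,1\}^{\bar T}\times\bar A\times[0,1].
$$

Let $Q$ be the uniform law on $\Omega$. Let $\Omega_k$ be the finite set of states with $\ell\in\{1/k,2/k,\dots,1\}$. Agent $i$'s shock is

$$
\xi_i(\tau,\omega,x,\alpha)=\delta\,\beta_\tau\,e(x)+\delta\,\ell\,\mathbf 1\{\alpha_i=\alpha_i^*\}.
$$

The first term will secure honesty, and the second will secure obedience.

*Keys.* For each $k$ there are a finite set $S$ with $|S|\ge2$ and a map $\Xi:S^2\to\Omega_k$ with the following property.

**(K)** If $s\ne s'$ and $\tilde s$ is uniform on $S$, then each of the pairs $(\Xi(s,\tilde s),\Xi(s',\tilde s))$ and $(\Xi(\tilde s,s),\Xi(\tilde s,s'))$ is within $1/k$ of the uniform law on $\Omega_k^2$ in total variation.

Indeed, draw the entries of $\Xi$ independently and uniformly. Property (K) involves at most $2|S|^2|\Omega_k|^2$ empirical frequencies, each an average of $|S|$ independent indicators. By Hoeffding's inequality and a union bound, all of them are close enough to their means with positive probability when $|S|$ is large.

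For $i=1,2$, split each cell $T_i(\tau_i)$ into $|S|$ Borel sets of equal probability, indexed by a *key* $s_i\in S$. An agent's *label* is $y_i=(\tau_i,s_i)$ if $i\le2$, and $y_i=\tau_i$ otherwise. Under $\lambda$, the keys are uniform and independent of each other and of $\tau$.

For each agent, choose a compact subset of the set of types with each label, so that these subsets have total probability at least $1-1/k$. Call their elements *regular*. Let $\varphi_i(y_i\mid t_i)$ be given by (PU) for these compact sets and the $r$-balls about the coarse types.

Write $\varphi=\prod_i\varphi_i$ and $\psi=\prod_i\psi_i$, and define

$$
F_i^k(z,t,x,a)=\sum_{y,\alpha}\varphi(y\mid t)\,\psi(\alpha\mid a)\Big[F_i(z,\tau,x,\alpha)+\xi_i\big(\tau,\Xi(s_1,s_2),x,\alpha\big)\Big]-\frac\delta k\,c_i(a_i), \tag{A.1}
$$

where $\tau,s_1,s_2$ are the components of $y$. This function is continuous, and $\|F^k-F\|\le4\delta$.

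We claim that $F'=F^k$ and $\eta=\delta/(3k)$ work for some $k$. Suppose not. Then for every $k$ there are $\nu_k$, and $w^k,\hat w^k$ within $\delta/(3k)$ of $F^k(\nu_k)$, such that

$$
v(w^k,\pi)-v(\hat w^k,\pi)>6\delta. \tag{A.2}
$$

Pass to a subsequence along which $\nu_k\to\nu$. Put

$$
g_i(\tau,\omega,x,\alpha)=F_i(\nu)(\tau,x,\alpha)+\xi_i(\tau,\omega,x,\alpha),\qquad\bar g_i=\int g_i\,Q(d\omega).
$$

All $w^k$ and $\hat w^k$ are bounded by one constant $\bar u$. Uniformly over regular type profiles and all $(x,a)$,

$$
w_i^k(t,x,a)=\sum_\alpha\psi(\alpha\mid a)\,g_i\big(\tau,\Xi(s_1,s_2),x,\alpha\big)+o(1), \tag{A.3}
$$

and the same holds for $\hat w^k_i$.

#### Step 1: an auxiliary problem with an informed principal

For a finite measure $\mu$ on $\bar T\times\Omega\times X\times\bar A$, let $\mu_\tau=\mu(\{\tau\}\times\cdot)/\bar\lambda(\tau)$. For a measurable $f:P\times\bar A_i\to\bar A_i$, define

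$$
J_i(\mu;\tau_i,\tau_i',f)=\sum_{\tau_{-i}}\bar\lambda_{-i}(\tau_{-i})\int g_i\big(\tau_i,\tau_{-i},\omega,x,f(p,\alpha_i),\alpha_{-i}\big)\,d\mu_{(\tau_i',\tau_{-i})}.
$$

Define $\bar J_i$ in the same way, with $\bar g_i$ in place of $g_i$. It will be the payoff from reporting a false key. Let $J_i(\mu;\tau_i)$ be the value of $J_i$ at $\tau_i'=\tau_i$ and $f(p,\alpha_i)=\alpha_i$.

We use the following terms. Each inequality is required for all $\tau_i$ and $f$.

- $\mu$ is a *scheme* if its $(\tau,\omega)$-marginal is at most $\bar\lambda\otimes Q$. It is *complete* if equality holds.
- $\mu$ is *obedient* if $J_i(\mu;\tau_i,\tau_i,f)\le J_i(\mu;\tau_i)$ for all $i$.
- $\mu$ is *honest with margin $\kappa$* if $J_i(\mu;\tau_i,\tau_i',f)\le J_i(\mu;\tau_i)-\kappa$ for all $i$ and $\tau_i'\ne\tau_i$, and also $\bar J_i(\mu;\tau_i,\tau_i',f)\le J_i(\mu;\tau_i)-\kappa$ for $i=1,2$ and all $\tau_i'$.

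We write $\int\pi\,d\mu$ for the integral of $\pi(\tau,x,\alpha)$.

**Lemma 2 (Limit scheme).** *Along a further subsequence, there is a complete obedient scheme $\mu^0$, honest with margin $0$, such that $v(w^k,\pi)\le\int\pi\,d\mu^0+\delta+o(1)$.*

*Proof.* Let $m^k$ attain $v(w^k,\pi)$. Draw $(t,x,a)$ from $m^k$ and then $\alpha$ from $\psi(\cdot\mid a)$. Let $\mu^{(k)}$ be the law of $(\tau,\Xi(s_1,s_2),x,\alpha)$, and let $\mu^0$ be its narrow limit along a subsequence. By (K), $\mu^0$ is a complete scheme. The bound on $v$ follows from the choice of $r$.

Let $f$ be a randomized rule that is continuous in $p$, and extend $J_i$ and $\bar J_i$ to such rules by averaging. Consider two deviations from $m^k$ by the types in $T_i(\tau_i)$. In both, the agent draws $\alpha_i$ from $\psi_i(\cdot\mid a_i)$ after the recommendation $a_i$, and then plays according to $f(p,\alpha_i)$.

In the first deviation, he draws his report from $\lambda_i$ conditional on the coarse type $\tau_i'$ and, if $i\le2$, on his true key. Averaged over $T_i(\tau_i)$, the report has law $\lambda_i(\cdot\mid T_i(\tau_i'))$. The state computed from the reports is the true state. By (A.3), his average payoff is $J_i(\mu^{(k)};\tau_i,\tau_i',f)+o(1)$.

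In the second, $i\le2$ and he draws his report from $\lambda_i(\cdot\mid T_i(\tau_i'))$ independently of his type. His true key is then uniform and independent of his report, the other types and the mechanism's output. By (K), the true state is conditionally within $1/k$ of uniform on $\Omega_k$. His average payoff is therefore $\bar J_i(\mu^{(k)};\tau_i,\tau_i',f)+o(1)$.

Honest and obedient play yields $J_i(\mu^{(k)};\tau_i)+o(1)$ on average. Both report laws are absolutely continuous, so neither deviation is profitable. The integrands are continuous, so the inequalities pass to $\mu^0$. They extend to measurable $f$, since such a rule agrees with a continuous randomized rule off a set of arbitrarily small $\mu^0$-measure. ∎

#### Step 2: strict honesty

**Lemma 3 (Seed).** *There is a complete obedient scheme $\mu^*$ that is honest with margin $\delta$.*

*Proof.* Consider the finite Bayesian game in which $\tau$ has law $\bar\lambda$ and $x$ is independently uniform on $\{x^+,x^-\}$. Agent $i$ sees $(\tau_i,p)$, chooses from $\bar A_i$, and receives $\bar g_i$. Let $\sigma$ be an equilibrium.

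Under $\mu^*$, let $x=x^+$ if $\beta_\tau=1$ and $x=x^-$ otherwise. Draw each $\alpha_i$ independently from $\sigma_i(\cdot\mid\tau_i,p)$.

Whatever agent $i$ reports, $x$ is uniform and the others follow $\sigma$. So $\bar J_i(\mu^*;\tau_i,\tau_i',f)$ is the payoff of type $\tau_i$ from some strategy in the finite game. It is at most his equilibrium payoff, with equality under honesty and obedience.

Moreover, $(x,\alpha)$ is independent of $(\alpha^*,\ell)$. The product $\beta_\tau e(x)$ equals $1$ if $\tau_i'=\tau_i$, and has mean $0$ otherwise. Hence $J_i=\bar J_i+\delta\,\mathbf 1\{\tau_i'=\tau_i\}$ at $\mu^*$, which gives all the required inequalities. ∎

Put $\mu^1=(1-\delta)\mu^0+\delta\mu^*$. This scheme is complete, obedient, and honest with margin $\delta^2$. It satisfies $\int\pi\,d\mu^1\ge\int\pi\,d\mu^0-2\delta$.

#### Step 3: strict obedience

For $\alpha_i'\in\bar A_i$, write the gain from obeying rather than playing $\alpha_i'$ as

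$$
\Gamma_{i,\alpha_i'}(\tau,\omega,x,\alpha)=g_i(\tau,\omega,x,\alpha)-g_i(\tau,\omega,x,\alpha_i',\alpha_{-i}).
$$

**Lemma 4 (Moving to better states).** *For every $\epsilon>0$ there is a scheme $\mu^2$, using finitely many decisions, such that:*

*(i) every $\mu^2_\tau$ has mass at least $1-\epsilon$;*

*(ii) $\mu^2$ is honest with margin $\delta^2-\epsilon$, and $\int\pi\,d\mu^2\ge\int\pi\,d\mu^1-\epsilon$;*

*(iii) whenever the event $E$ that fixes $(\tau_i,p,\alpha_i)$ has positive measure, $\int_E\Gamma_{i,\alpha_i'}\,d\mu^2>0$ for every $\alpha_i'\ne\alpha_i$.*

*Proof.* Define

$$
\Lambda\big(\tau,(\beta,\alpha^*,\ell),x,\alpha\big)=\Big(\tau,\big(\beta,\alpha,\tfrac{1+\ell}2\big),x,\alpha\Big).
$$

This map keeps types, decisions and recommendations fixed. It moves the bonus to the recommended actions and increases it.

Let $\alpha_i'\ne\alpha_i$. The shock contributes at most $\delta\ell$ to $\Gamma_{i,\alpha_i'}$ before the move, and exactly $\delta(1+\ell)/2$ after it. Thus, for all agents at once,

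$$
\Gamma_{i,\alpha_i'}\circ\Lambda\ \ge\ \Gamma_{i,\alpha_i'}+\delta(1-\ell)/2. \tag{A.4}
$$

The $(\tau,\omega)$-marginal of the image measure $\Lambda_\#\mu^1$ is at most $L\,\bar\lambda\otimes Q$, where $L=2|\bar A|$. So for $\theta>0$,

$$
\mu'=\frac{\mu^1+\theta\,\Lambda_\#\mu^1}{1+\theta L}
$$

is a scheme.

Disintegrate $\mu^1$ with respect to $p$. Define $\mu'(\cdot\mid p)$ from $\mu^1(\cdot\mid p)$ by the same formula; its mass is at most $1$. Let $E_0$ be an event that fixes $(\tau_i,\alpha_i)$, and let $\alpha_i'\ne\alpha_i$.

Obedience of $\mu^1$ implies that $\int_{E_0}\Gamma_{i,\alpha_i'}\,d\mu^1(\cdot\mid p)\ge0$ for almost every $p$. Otherwise the agent would gain by replacing $\alpha_i$ with $\alpha_i'$ on the set of $p$ where the inequality fails. By (A.4),

$$
\int_{E_0}\Gamma_{i,\alpha_i'}\,d\mu'(\cdot\mid p)\ \ge\ \frac{\theta\delta}{2(1+\theta L)}\int_{E_0}(1-\ell)\,d\mu^1(\cdot\mid p). \tag{A.5}
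$$

Since $\ell<1$ almost surely, for almost every $p$ the right side is positive whenever $\mu^1(E_0\mid p)>0$.

Let $P_\gamma$ be the set of $p$ at which the left side of (A.5) is at least $\gamma$ for every choice of $(i,E_0,\alpha_i')$ with $\mu^1(E_0\mid p)>0$. There are finitely many choices, so the probability of $P_\gamma$ tends to $1$ as $\gamma\downarrow0$. Let $\mu''$ be the restriction of $\mu'$ to $p\in P_\gamma$. Choosing first $\theta$ and then $\gamma$ small makes $\mu''$ as close to $\mu^1$ in total variation as we wish.

Finally, round $p$ and $b$ separately to finite sets by Borel maps, and let $\mu^2$ be the image of $\mu''$. Take the rounding so fine that every $g_i$ changes by less than $\gamma/4$. For each $p\in P_\gamma$, either $E_0$ has conditional measure zero, or the rounded gain integrates over $E_0$ to at least $\gamma/2$. Integrating over the values of $p$ that are rounded to a given point proves (iii).

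An action rule for $\mu^2$, composed with the rounding of $p$, is an action rule for $\mu^1$. The corresponding values of $J_i$ and $\bar J_i$ differ by an amount that tends to zero with the rounding error and the total variation distance, uniformly over rules. So (i) and (ii) hold when these are small enough. ∎

#### Step 4: implementation at nearby payoffs

Apply Lemma 4 with $\epsilon\le\delta/2$ and $(1+2\bar u)\epsilon<\delta^2$. The scheme $\mu^2$ does not depend on $k$. Write it as $\bar\lambda\otimes Q$ followed by a sub-probability kernel $\mu^2(\cdot\mid\tau,\omega)$. Choose a version that never selects a pair $(x,\alpha)$ that is null under $\mu^2_\tau$.

Consider the following finite mechanism, played with payoffs $\hat w^k$.

1. Each agent reports a label.
2. The principal computes $\tau$ and $\Xi(s_1,s_2)$ from the reports. She replaces $\ell$ by a uniform draw from $(\ell-1/k,\ell]$, which gives a state $\omega$.
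3. She draws $(x,\alpha)$ from $\mu^2(\cdot\mid\tau,\omega)$ and sends $(p,\alpha_i)$ to agent $i$.
4. With the remaining probability she takes the decision $x^+$ and announces *default* to everyone.

Restrict the game as follows. A regular type must report his own label, and after a signal $(p,\alpha_i)$ he must choose an action in $K_i(\alpha_i)$. He is free after default. Irregular types are unrestricted. By Lemma 1(c), this game has an equilibrium.

We show that for large $k$ no regular type gains by violating the restriction. All terms $o(1)$ below are uniform over regular types and plans.

*Actions outside $K_i$.* Replacing such an action $a_i$ by the lottery $\psi_i(\cdot\mid a_i)$ on $\bar A_i$ raises (A.1) by exactly $\delta/k$, whatever the others do. It therefore raises $\hat w_i^k$ by at least $\delta/(3k)$. So it suffices to consider plans that use actions in $K_i$ outside default. Such a plan defines a rule $f$, where $K_i(f(p,\alpha_i))$ is the ball containing the action taken after $(p,\alpha_i)$.

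*The payoff of such a plan.* With probability at least $1-n/k$, all other agents are regular, so they report truthfully and stay in their recommended balls. Let $\tau_i'$ be the reported coarse type. By (A.3) and (K), the expected payoff earned outside default is

- $J_i(\mu^2;\tau_i,\tau_i',f)+o(1)$ if the agent has no key or reports his true key, since the true and computed states then coincide and are nearly uniform;
- $\bar J_i(\mu^2;\tau_i,\tau_i',f)+o(1)$ if he reports a false key, since the two states are then nearly independent and uniform.

In both cases default has probability at most $\epsilon+o(1)$.

*False labels.* By Lemma 4(ii), a false label yields at most

$$
J_i(\mu^2;\tau_i)-(\delta^2-\epsilon)+\bar u\epsilon+o(1).
$$

Every permitted plan yields at least $J_i(\mu^2;\tau_i)-\bar u\epsilon-o(1)$. By the choice of $\epsilon$, this is larger when $k$ is large.

*Disobedience after a true label.* The payoff is additive across signals. Let $E$ be the event that fixes $(\tau_i,p,\alpha_i)$. If $\mu^2(E)=0$, the signal never occurs. Otherwise, any action in $K_i(\alpha_i)$ beats any action in $K_i(\alpha_i')$ by

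$$
\bar\lambda_i(\tau_i)^{-1}\int_E\Gamma_{i,\alpha_i'}\,d\mu^2+o(1).
$$

By Lemma 4(iii), these finitely many integrals are positive. They do not depend on $k$, so obedience is optimal for large $k$.

For large $k$, the restricted equilibrium is therefore an equilibrium of the finite mechanism. By Lemma 1(b), its outcome law lies in $IC(\hat w^k)$. Outside default, and when all types are regular, $\pi(t,x,a)$ is within $\delta$ of $\pi(\tau,x,\alpha)$. Hence

$$
\begin{aligned}
v(\hat w^k,\pi)&\ge\int\pi\,d\mu^2-\delta-\epsilon-o(1)\\
&\ge\int\pi\,d\mu^0-3\delta-2\epsilon-o(1)\\
&\ge v(w^k,\pi)-5\delta-o(1).
\end{aligned}
$$

This contradicts (A.2) and proves Proposition 1. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*The residual set.* For each team $j$, fix a countable dense subset $\Pi_j$ of the unit ball of $C(T_j\times D_j)$. For $\pi\in\Pi_j$ and $l\in\mathbb N$, let $\mathcal O(j,\pi,l)$ be the set of $u\in\mathcal U$ for which some $\eta>0$ has the following property: for every law $\nu$ on $Z_j$,

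$$
|v(w,\pi)-v(\hat w,\pi)|\le1/l\quad\text{whenever }w\text{ and }\hat w\text{ are within }\eta\text{ of }F_j(\nu).
$$

This set is open, since $\eta/2$ works for all nearby $u$. It is dense by Proposition 1, because multiplication by $h$ is a linear homeomorphism of $C(Y)$. Let $\mathcal U^*$ be the intersection of these countably many sets. By Baire's theorem, it is a dense $G_\delta$.

Fix $u\in\mathcal U^*$. For $\pi\in\Pi_j$, the function $v(\cdot,\pi)$ is continuous at every point $F_j(\nu)$. Since $v$ is $1$-Lipschitz and positively homogeneous in $\pi$, the same holds for every continuous $\pi$.

*Part (a).* By Lemma 1 and (1), only lower hemicontinuity remains. Suppose that it fails. Then there are $w^k\to w=F_j(\nu)$, a mechanism $m\in IC(w)$, and a narrow neighborhood of $m$ that misses every $IC(w^k)$.

So there are $\epsilon>0$ and a finite vector $\phi$ of continuous functions such that $\int\phi\,dm$ lies at Euclidean distance at least $\epsilon$ from each convex set $\{\int\phi\,dm':m'\in IC(w^k)\}$. Separation gives unit vectors $\theta_k$ with

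$$
v(w^k,\theta_k\cdot\phi)\le\int\theta_k\cdot\phi\,dm-\epsilon .
$$

Along a subsequence, $\theta_k\to\theta$. Continuity of $v$ then gives $v(w,\theta\cdot\phi)<\int\theta\cdot\phi\,dm$, which contradicts $m\in IC(w)$.

*Part (b).* By (1), $V_j$ is continuous, and it is affine in $m_j$. By part (a) and Berge's theorem, best responses are upper hemicontinuous, with nonempty compact convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point in $\prod_jM_j$, which is a BNPE. ∎

*Corollary 1.* Let $\mathbf m^k\to\mathbf m$ along a subsequence. Lower semicontinuity of regret gives $m_j\in IC_j(\mathbf m_{-j})$. By part (a), any $m_j'\in IC_j(\mathbf m_{-j})$ is a limit of mechanisms in $IC_j(\mathbf m^k_{-j})$. These are feasible in the relaxed games, so they yield at most $V_j(\mathbf m^k)$. Taking limits gives $V_j(m_j',\mathbf m_{-j})\le V_j(\mathbf m)$. ∎

## Appendix B. Proofs of the Nonexistence Results

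### Proof of Theorem 2

Let $t$ and $a$ denote the type and action of team 1's agent. Let $t^*$ be an atom, and set $\eta=1/100$. Choose continuous functions $e(a)$ and $e_2(x_2)$ with values in $[0,1]$, each attaining $0$ and $1$. Choose a continuous $\chi(t)\ge0$ with $\chi(t^*)=1/\lambda_1(\{t^*\})$ and $\int\chi\,d\lambda_1\le1+\eta$.

Consider the nonempty open set of payoffs for which $hu_{1,1}$, $h\pi_1$ and $h\pi_2$ are at distance less than $\eta$ from, respectively,

$$
e\,(e_2-\tfrac12)-e(1-e),\qquad\chi e,\qquad e_2\,(\tfrac12-\chi e).
$$

Suppose that $\mathbf m$ is a BNPE. Put $y=\int\chi e\,dm_1$ and $q=\int e_2\,dm_2$.

Given any $p$ and any belief about $b$, a best action of the agent comes within $2\eta$ of maximizing $e(q-\frac12)-e(1-e)$. That maximum is $\max\{0,q-\frac12\}$, so $e(1-e)\le2\eta$. Hence every best action is either *low*, with $e\le4\eta$, or *high*, with $e\ge1-4\eta$. All best actions are low if $q\le\frac14$, and all are high if $q\ge\frac34$. Under an incentive-compatible mechanism, type $t^*$ almost surely takes a best action given $p$ and his posterior about $b$.

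Suppose that $t^*$ has a high best action for some $p$ and some lottery over $b$. Principal 1 can use these regardless of the report and recommend best actions, choosing the high one for $t^*$. Optimality then gives $y\ge1-6\eta$. Principal 2 can implement $q=0$, so $q(y-\frac12)\le2\eta$. Thus $q\le\frac14$ and all best actions are low, a contradiction.

Otherwise $y\le5\eta$. Principal 2 can implement $q=1$, so $(1-q)(\frac12-y)\le2\eta$. Thus $q\ge\frac34$ and all best actions are high, again a contradiction. ∎

### Proof of Theorem 3

**Environment.** There are two teams and no hidden actions. Let $t^1,t^2,\dots$ be independent fair signs. Team 1 has two agents. The first observes the signs with odd index, and the second those with even index. Principal 1 chooses $p\in\{-1,1\}^{\mathbb N}$.

Team 2 has one agent, whose type is independent and uniform on $[0,1]$. Principal 2 chooses $x_2\in\{0,1\}$. The principals' payoffs are

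$$
\pi_1=t^1t^2p^1,\qquad\pi_2=x_2\,(t^1t^2p^1-\tfrac12).
$$

Assumptions 1–3 hold.

**Payoffs.** Let $\mathcal K$ be compact. Set $l_0=l_1=1$ and $l_2=2$. We choose indices $l_2<l_3<l_4<\cdots$ with $l_k\equiv k\pmod 2$.

Let $\rho_k$ be the largest change in any component of any $\xi\in\mathcal K$ caused by altering coordinates of $t$ and $p$ with index at least $l_{k-1}$. Since $\mathcal K$ is equicontinuous, the indices can be chosen so that $\rho_k\le8^{-k}$ for $k\ge4$. Put

$$
\epsilon_k=2^{-k-3},\qquad c_k=\rho_k/\epsilon_k+2^{-k},\qquad\theta_k=t^{l_k},\qquad z_k=\theta_k\theta_{k+1}p^{l_k},
$$

for $k\ge1$, and put $z_0=0$. Then $\sum_kc_k<\infty$ and $\pi_1=z_1$. Give team 2's agent the payoff $0$, and let

$$
u_{i,1}=\sum_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ 2)}c_k\big[(1+\epsilon_k-x_2)z_k-z_{k-1}\big].
$$

Suppose that the game with agents' payoffs $u+\xi$, where $\xi\in\mathcal K$, has a BNPE. Let $q$ be the probability that $x_2=1$.

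**Case $q=0$.** Consider the mechanism that sets $p^{l_k}=\theta_k\theta_{k+1}$ according to the reports, and sets all other coordinates to $1$. Misreporting $\theta_k$ reverses $z_k$ and $z_{k-1}$. This lowers the agent's payoff $u_{i,1}$ by at least $2c_k\epsilon_k$, and such losses add across his misreported signs.

If $k$ is the first misreported index, his gain through $\xi$ is at most $\rho_k\le c_k\epsilon_k$. So the mechanism is incentive compatible, and in equilibrium $\mathbb Ez_1=1$. Principal 2 then gains by choosing $x_2=1$, a contradiction.

**Case $q>0$.** Let $k\ge2$. The agent who observes $\theta_k$ must not gain by always reversing it in his report. This reversal is a measure-preserving involution. By a change of variables, his expected payoff from it equals the expected payoff obtained by reversing the true $\theta_k$ and keeping the decision fixed. Hence

$$
2c_k\big[(1+\epsilon_k-q)\,\mathbb Ez_k-\mathbb Ez_{k-1}\big]\ge-\rho_k,
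$$

and so

$$
\mathbb Ez_{k-1}\le(1+\epsilon_k-q)\,\mathbb Ez_k+\epsilon_k .
$$

The coefficients $1+\epsilon_k-q$ are positive, and their product tends to $0$. Iterating gives

$$
\mathbb Ez_1\le\Big(\sum_k\epsilon_k\Big)\prod_k(1+\epsilon_k)\le\tfrac18\exp(\tfrac18)<\tfrac12 .
$$

Principal 2 then gains by choosing $x_2=0$, again a contradiction.

Finally, take any probability measure on $\mathcal U$ with compact support $\mathcal K$. A translate of the set of payoffs without equilibrium contains $\mathcal K$, and so has measure one. Hence the payoffs that admit a BNPE are not prevalent. ∎

## References

Abreu, D., and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60, 993–1008.

Attar, A., E. Campioni, and G. Piaser (2023). Equilibrium (non-)existence in games with competing principals. *Economics Letters* 222, 110932.

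Aumann, R. J., and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

Balder, E. J. (1988). Generalized equilibrium results for games with incomplete information. *Mathematics of Operations Research* 13, 265–276.

Bergemann, D., and S. Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11, 487–522.

Blume, L. E., and W. R. Zame (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62, 783–794.

Cai, Y., A. Oikonomou, G. Velegkas, and M. Zhao (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. arXiv:1911.10172.

Chor, B., and O. Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17, 230–261.

Conitzer, V., Z. Feng, D. C. Parkes, and E. Sodomka (2021). Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579.

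Crémer, J., and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56, 1247–1257.

Forges, F., F. Koessler, and A. Salamanca (2024). Interacting mechanisms: A perspective on generalized principal–agent problems. *Journal of Mathematical Economics* 114, 103023.

Fort, M. K. (1951). Points of continuity of semi-continuous functions. *Publicationes Mathematicae Debrecen* 2, 100–102.

Gizatulina, A., and M. Hellwig (2017). The generic possibility of full surplus extraction in models with large type spaces. *Journal of Economic Theory* 170, 385–416.

Harsanyi, J. C. (1973). Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. *International Journal of Game Theory* 2, 1–23.

Heifetz, A., and Z. Neeman (2006). On the generic (im)possibility of full surplus extraction in mechanism design. *Econometrica* 74, 213–233.

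Hunt, B. R., T. Sauer, and J. A. Yorke (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 217–238.

Kadan, O., P. J. Reny, and J. M. Swinkels (2017). Existence of optimal mechanisms in principal-agent problems. *Econometrica* 85, 769–823.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Khan, M. A., A. P. Pedersen, and M. B. Stinchcombe (2026). All games have equilibria. arXiv:2607.15452.

Milgrom, P. R., and R. J. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 619–632.

Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics* 10, 67–81.

Roberson, B. (2026). Interacting principal-agent games. arXiv:2602.20281, version of November 2026.
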